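# Tight Bounds for Multilayer Global Routing with a Few Layers per Net

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saad, Terlaky, Vannelli and Zhang route each net on one of $L$ layers, and show that merging identical layers does not change the value of their linear program (LP). We ask how much of this value an *integer* routing can attain if each net may choose any $t$ layers and switch freely among them. Let all capacities be at least $c$, and let each routing tree have at most $D$ edges that can be congested. For identical layers we determine the worst-case integrality gap up to absolute constants, for all $D,L,c,t$. For fixed $t$ it is $\Theta(D^{1/(Lc)}+D^{1/(tc)}/L^{t-1})$. For fixed $c$ and $t\ge2$ we also find the exact constant: if $D,L\to\infty$ with $D=o(L^{ct(t-1)})$, the worst-case attainable fraction converges to the load threshold of cuckoo hashing with $t$ choices and buckets of size $c$. For $c=1$ this is $1/2$ with two layers per net and about $0.918$ with three, against $\Theta(1/D)$ with one. The rounding algorithms are randomized and run in expected polynomial time. The lower bounds hold on subgraphs of a two-row grid.

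## 1 Introduction

In multilayer global routing, each net needs a Steiner tree and each edge of that tree needs a layer. Saad, Terlaky, Vannelli and Zhang [12] maximize the number of routed nets when each net must stay on a single layer. Their Theorem 2 states that $L$ identical layers give the same LP value as one *merged* layer with $L$ times the capacity. Thus the LP cannot distinguish one layer per net from all $L$ layers per net.

We study the integer problems between these extremes, in which each net may use $t$ layers. Two questions arise.

- With one layer per net, adding layers does not reduce the worst-case integrality gap. Does this change when a net may use a second layer?
- What fraction of the merged capacity can always be used with $t$ layers per net?

Let $c$ be the least capacity, and let $D$ bound the number of edges of a tree that can be congested. The guarantees in [12] lose a factor polynomial in the number of edges unless the capacities are logarithmic. Rounding methods for column-sparse packing programs [1, 13] give the tight gap $\Theta(D^{1/c})$ for $t=1$. Applied to fixed groups of $t$ layers, they give $O(D^{1/(tc)})$. This is the best bound we can extract from earlier work, and it does not improve with $L$. Work on limited wavelength conversion, such as [11], restricts the conversions available at a node rather than the number of wavelengths used by a connection.

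The paper makes three contributions.

- For identical layers we determine the worst-case gap up to absolute constants, for all parameters. For fixed $t$ it is $\Theta(D^{1/(Lc)}+D^{1/(tc)}/L^{t-1})$. The rounding algorithm also applies to non-identical layers.
- For identical layers and fixed $t\ge2$ and $c$, we find an exact threshold $\theta_{t,c}$. If $D\le\eta L^{ct(t-1)}$ for a small constant $\eta$, then *every* family of trees that fills at most a fraction $\theta_{t,c}-\varepsilon$ of each merged edge can be routed in full. For large $L$, this fails at $\theta_{t,c}+\varepsilon$ on a graph of constant size.
- We derive approximation algorithms, and show that for fixed $L,c,t$ the exponent $1/(tc)$ is optimal unless P = NP.

The constant $\theta_{t,c}$ is the orientability threshold of random hypergraphs, known from cuckoo hashing (see [7] and its references). Our instances contain no randomness, and the router sees them in full. So the converse must exclude every coordinated choice of layers. We reduce it to the recent theorem that uniform sampling is best among independent samplings [6, 14]. Our union bounds resemble those for a single cuckoo table, where Yeo [15] found a square-root law like the one in Corollary 1. The counting in Theorem 2 comes from combinatorial batch codes [10].

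Section 2 defines the model, and Section 3 determines the order of the gap. Section 4 establishes the threshold. Section 5 gives the approximation guarantees, and Section 6 discusses vias and open questions.

## 2 Mathematical Model

The input consists of the following.

- $G=(V,E)$: the routing graph, with blocked edges deleted.
- $[L]=\{1,\dots,L\}$: the layers.
- $c_{e,l}$: the integer capacity of edge $e$ on layer $l$, with $c_{e,l}\ge c\ge1$. The layers are *identical* if $c_{e,l}=c_e$ for all $e,l$.
- $\mathcal I$: the nets. Net $i$ is a set of pins, and $\mathcal T_i$ is its set of inclusion-minimal Steiner trees.

An edge is *wide* if its capacity is at least $|\mathcal I|$ on every layer, and *narrow* otherwise. Wide edges impose no constraint. Let $D\ge1$ be an integer bounding the number of narrow edges in each tree. One may always take $D=|V|$, and our algorithms need the bound only for the trees they are given.

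Let $1\le t\le L$. A *palette* is a set of $t$ layers. A *$t$-layer routing* gives some nets a tree and a palette, and puts each tree edge on a layer of the palette, subject to the capacities. Let $OPT_t$ be the largest number of nets that can be routed. The problem of [12] is the case $t=1$, with relaxation

$$
\begin{aligned}
LP=\max\ &\textstyle\sum_{i,l}\sum_{T\in\mathcal T_i}x_i(T,l)\\
\text{s.t. }&\textstyle\sum_i\sum_{T\in\mathcal T_i:\,e\in T}x_i(T,l)\le c_{e,l}\quad\forall e,l,\\
&\textstyle\sum_l\sum_{T\in\mathcal T_i}x_i(T,l)\le1\quad\forall i,\qquad x\ge0 .
\end{aligned}\tag{1}
$$

For identical layers, $OPT_L$ is the integer optimum of the merged problem, so [12, Theorem 2] gives
$$OPT_1\le OPT_2\le\dots\le OPT_L\le LP.$$
Let $\rho_t(D,L,c)$ be the infimum of $OPT_t/LP$ over instances with identical layers and these parameters.

Once trees and palettes are fixed, each edge $e$ poses a separate bipartite matching problem. Let $X$ be the family of palettes crossing $e$, counted with multiplicity. Let $X[S]$ consist of those contained in $S\subseteq[L]$, and put $c_e(S)=\sum_{l\in S}c_{e,l}$. By Hall's theorem, $X$ is *assignable* to layers exactly when $|X[S]|\le c_e(S)$ for all $S$. The assignable subfamilies form a transversal matroid, with rank $\operatorname{rk}$ and deficiency
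$$\operatorname{def}(X)=|X|-\operatorname{rk}(X)=\max_S\big(|X[S]|-c_e(S)\big).$$
The deficiency is monotone, and it changes by at most one when a palette is added, removed or replaced.

We write $\mathrm e$ for Euler's number. For $t\le s\le L$ put $p_s=\binom{s-1}{t-1}/\binom{L-1}{t-1}$. Then

$$
p_s\le\Big(\frac sL\Big)^{t-1},\qquad
\frac{\binom st}{\binom Lt}=\frac sL\,p_s,\qquad
\binom{L-t}{s-t}=\binom Ls\frac sL\,p_s\le \mathrm e^s\Big(\frac Ls\Big)^{s-t}.\tag{2}
$$

## 3 A Tight Rounding Algorithm for $t$-Layer Global Routing

We show that the gap is governed by
$$\Gamma=\max_{t\le s\le L}\ p_s\,D^{1/(sc)}\ \ge 1 .$$
The algorithm in Table 1 uses the sample-and-alter method of [1], with $t-1$ random spare layers for each net.

| Step | Operation |
|---|---|
| 1 | Set $\alpha=1/(3\mathrm e^4\Gamma)$. |
| 2 | Independently, each net $i$ draws $(T,l)$ with probability $\alpha x_i(T,l)$, and nothing otherwise. |
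| 3 | A net that drew $(T,l)$ forms its palette from $l$ and $t-1$ other layers chosen uniformly. |
| 4 | Scan these nets in any order. Accept a net if every edge stays assignable. |

Table 1: Rounding a feasible solution $x$ of (1).

The following estimate pays for a union bound over sets of layers.

**Lemma 1** *If $2\le t\le s\le L$, there is an integer $h\in[t,s]$ with $\binom{L-t}{s-t}p_s^{\,s}\le \mathrm e^{3s}p_h^{\,h}$.*

**Proof.** If $s=t$, take $h=t$. Otherwise let $a=s-t$ and $u=a/(t-1)$. Consider $h=s-j$ with $j\in\{\lfloor u\rfloor,\lceil u\rceil\}$, so that $t\le h\le s$.

We have $h/(h-t+1)\le 2s/a$. For $t=2$ the left side is at most 2. For $t\ge3$ we have $h-t+1=a+1-j\ge a-u\ge a/2$. Hence
$$\Big(\frac{p_s}{p_h}\Big)^{h}=\prod_{m=h}^{s-1}\Big(1+\frac{t-1}{m-t+1}\Big)^{h}\le\exp\frac{2sj(t-1)}a .$$
Since $p_s^{\,s}/p_h^{\,h}=p_s^{\,j}(p_s/p_h)^h$, the bounds (2) give
$$\ln\frac{\binom{L-t}{s-t}p_s^{\,s}}{p_h^{\,h}}\le s+\big(a-j(t-1)\big)\ln\frac Ls+\frac{2sj(t-1)}a .$$
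The right side is affine in $j$ and equals $3s$ at $j=u$. So it is at most $3s$ for one of the two choices of $j$. ∎

**Theorem 1** *For arbitrary capacities $c_{e,l}\ge c$, the algorithm in Table 1 returns a $t$-layer routing that contains each net $i$ with probability at least $\frac1{330\,\Gamma}\sum_{T,l}x_i(T,l)$.*

**Proof.** Condition on net $i$ drawing the tree $T$ and the palette $P$. If $i$ is rejected, there are a narrow edge $e\in T$ and a set $S\supseteq P$ such that at least $c_e(S)$ other nets drew a tree containing $e$ and a palette inside $S$.

Fix $e$ and $S$, and let $s=|S|$. A net that drew a layer in $S$ has its whole palette in $S$ with probability $p_s$. So the number $Z$ of such nets is a sum of independent indicators, with mean $\mu\le\alpha p_sc_e(S)$. Using $\Pr[Z\ge m]\le(\mathrm e\mu/m)^m$, we obtain
$$\Pr[Z\ge c_e(S)]\le(\mathrm e\alpha p_s)^{c_e(S)}\le(\mathrm e\alpha p_s)^{sc}.$$

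If $t=1$, only $S=P$ matters and $\Gamma=D^{1/c}$. The rejection probability is then at most $D(\mathrm e\alpha)^c\le1/2$.

If $t\ge2$, it is at most
$$\sum_{s=t}^L D\binom{L-t}{s-t}(\mathrm e\alpha p_s)^{sc}.$$
For each $s$ take $h$ from Lemma 1. By the definition of $\Gamma$, we have $D\le(\Gamma/p_h)^{hc}\le\Gamma^{sc}p_h^{-hc}$. The term with index $s$ is therefore at most
$$(\mathrm e\alpha\Gamma)^{sc}\left[\binom{L-t}{s-t}\frac{p_s^{\,s}}{p_h^{\,h}}\right]^c\le(\mathrm e^4\alpha\Gamma)^{sc}\le3^{-s}.$$
Again the total is at most $1/2$. The claim follows because $6\mathrm e^4<330$. ∎

All our lower bounds use a *comb*: a path, called the spine, with a pendant edge, called a tooth, at each vertex. A comb is a subgraph of a two-row grid. The spine is wide, and each tooth has capacity $c$ on every layer.

The instance $H(q,k,m)$ has $q$ types of nets, with $m$ nets of each type. It has one tooth for each $k$-subset $J$ of the types. The pins of a net of type $j$ are the two ends of every tooth $J\ni j$. Each net has a unique tree, which contains $\binom{q-1}{k-1}$ teeth, so rerouting is impossible. If $km\le Lc$, then $OPT_L=LP=qm$. Contracting the spine gives an equivalent instance on a star, with all capacities equal to $c$.

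**Theorem 2** *For all $D,L,c,t$ there is an instance with identical layers on a comb such that $LP\ge\Gamma\cdot OPT_t/11$. If $t\le L/2$, there is one with $OPT_L\ge\Gamma\cdot OPT_t/22$.*

**Proof.** Fix $s\in[t,L]$. We construct an instance with ratio at least $p_sD^{1/(sc)}/(4\mathrm e)$. If $D^{1/(sc)}<\mathrm e$, a single net suffices. Otherwise put
$$k=sc+1,\qquad q=1+\lfloor sc\,D^{1/(sc)}/\mathrm e\rfloor\ge k.$$
Then $\binom{q-1}{k-1}\le(\mathrm e(q-1)/(sc))^{sc}\le D$.

In $H(q,k,m)$, any $sc+1$ nets share a tooth. Hence each set of $s$ layers contains the palettes of at most $sc$ routed nets. Averaging over these sets gives $OPT_t\cdot\frac sLp_s\le sc$, that is, $OPT_t\le Lc/p_s$.

If $s<L$, take $m=\lfloor Lc/k\rfloor\ge L/(4s)$. Then $OPT_L=qm\ge Lc\,D^{1/(sc)}/(4\mathrm e)$. If $s=L$, take $m=1$ and route half of every net, spread evenly over the layers. Then $LP\ge q/2\ge Lc\,D^{1/(Lc)}/(2\mathrm e)$. Maximizing over $s$ proves the first claim.

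If $t\le L/2$, then $p_{L-1}=(L-t)/(L-1)\ge1/2$. So some $s<L$ attains at least $\Gamma/2$, which proves the second claim. ∎

**Corollary 1** *We have $\frac1{330\,\Gamma}\le\rho_t(D,L,c)\le\frac{11}\Gamma$, and*
$$\mathrm e^{1-t}\,\Gamma'\le\Gamma\le\Gamma',\qquad\text{where }\ \Gamma'=\max\big\{D^{1/(Lc)},\ (t/L)^{t-1}D^{1/(tc)}\big\}.$$
*If $L\ge2$ and $Lc\ge\ln D$, the least $t$ with $\Gamma\le\mathrm e$ is $\Theta\big(1+\sqrt{\ln D/(c\ln L)}\big)$.*

**Proof.** The bounds on $\rho_t$ follow from Theorems 1 and 2. The function $(s/L)^{t-1}D^{1/(sc)}$ is log-convex in $1/s$, so it is largest at $s=t$ or $s=L$. This gives $\Gamma\le\Gamma'$. For the lower bound use $p_L=1$ and $p_t\ge(t-1)!/L^{t-1}\ge\mathrm e^{1-t}(t/L)^{t-1}$.

Now let $A=(\ln D)/c\le L$. Then $\Gamma\le\mathrm e$ holds if $t(t-1)\ln(L/t)\ge A$, and fails if $t((t-1)\ln L+1)<A$. For large $L$ the relevant values of $t$ are $O(\sqrt L)$, so $\ln(L/t)=\Theta(\ln L)$. For bounded $L$, take $t=L$. ∎

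## 4 An Exact Threshold for Identical Layers

In this section the layers are identical, and $t\ge2$ and $c$ are fixed. Implied constants may depend on $t$, $c$ and $\varepsilon$.

Let $Q(\xi,b)=\Pr[\mathrm{Po}(\xi)\ge b]$, where $\mathrm{Po}(\xi)$ is Poisson with mean $\xi$. Put $\theta_{2,1}=1/2$. For all other pairs $(t,b)$ put
$$\theta_{t,b}=\frac{\xi}{tb\,Q(\xi,b)^{t-1}},$$
where $\xi$ is the unique positive root of
$$\xi\,Q(\xi,b)=tb\,Q(\xi,b+1).\tag3$$
For example, $\theta_{2,2}\approx0.897$, $\theta_{3,1}\approx0.918$ and $\theta_{4,1}\approx0.977$.

**Proposition 1** ([7, Theorems 1 and 2 and the discussion following them]; [4] for $(t,b)=(2,1)$) *Fix $t\ge2$, $b\ge1$ and $\lambda>0$. Let every layer have capacity $b$, and let $X$ consist of $\lfloor\lambda bL\rfloor$ independent uniform palettes. As $L\to\infty$, the ratio $\mathbb E\operatorname{def}(X)/L$ converges. The limit is zero if $\lambda<\theta_{t,b}$ and positive if $\lambda>\theta_{t,b}$.*

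The cited results concern distinct palettes. Our model has $O(1)$ repetitions in expectation, which does not affect the limit. Note that $\theta_{t,b}\le1$.

**Lemma 2** *If $b\ge c\ge2$, then $\theta_{t,b}\ge\theta_{t,c}$.*

**Proof.** Let $g(\xi)=\mathbb E(\mathrm{Po}(\xi)-b)^+=\xi Q(\xi,b)-bQ(\xi,b+1)$, so that $g'(\xi)=Q(\xi,b)$. For $b\ge2$, the function $\xi^t/g(\xi)^{t-1}$ tends to infinity at both ends of $(0,\infty)$. Its critical points satisfy $tg(\xi)=(t-1)\xi Q(\xi,b)$, which is (3). Evaluating the minimum and substituting $\xi=b\mu$ gives
$$\theta_{t,b}=\frac{(t-1)^{t-1}}{t^t}\ \min_{\mu>0}\ \frac{\mu^t}{\big[\mathbb E(\mathrm{Po}(b\mu)/b-1)^+\big]^{t-1}} .$$
The variable $\mathrm{Po}(b\mu)/b$ is an average of $b$ independent copies of $\mathrm{Po}(\mu)$. By Jensen's inequality, the denominator does not increase with $b$. ∎

Below the threshold, no net has to be dropped.

**Theorem 3** *For every $\varepsilon\in(0,\theta_{t,c})$ there is $\eta>0$ with the following property. Suppose that the layers are identical and $D\le\eta L^{ct(t-1)}$. Let a tree be given for each net of some subset, with each narrow edge $e$ in at most $(\theta_{t,c}-\varepsilon)Lc_e$ of these trees. Then there is a $t$-layer routing of all these nets on the given trees, and it can be found in expected polynomial time.*

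**Proof.** Since $D\ge1$, taking $\eta$ small forces $L$ to be large. Put $\lambda=\theta_{t,c}-\varepsilon/2$.

Replace each narrow edge $e$ by parallel edges whose capacities lie in $[c,2c-1]$ and sum to $c_e$. Distribute its trees so that an edge of capacity $b$ receives at most $\lceil(\theta_{t,c}-\varepsilon)bL\rceil\le\lambda bL$ of them. Each tree still has at most $D$ narrow edges, and only finitely many values of $b$ occur. Moreover $\lambda<\theta_{t,b}$, by Lemma 2 if $c\ge2$, and because $b=1$ if $c=1$.

Draw all palettes independently and uniformly. Consider an edge of capacity $b$ with $n\le\lambda bL$ nets. We define bad events whose absence makes this edge assignable. Write $|B|$ for the number of nets on which the event $B$ depends. We show that, for a small constant $\sigma\in(0,1]$ and each net $i$ on the edge,
$$\sum_{B\text{ depending on }i}\Pr[B]\,\mathrm e^{\sigma|B|}=O\big(L^{-bt(t-1)}\big).\tag4$$

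*Case 1: $b(t-1)\ge2$.* Put $\delta=\mathrm e^{-2b-2}$. For each $s\in[t,\delta L]$ and each set of $bs+1$ nets on the edge, a *small* event says that their palettes all lie in some set of $s$ layers. One *large* event says that some $S$ with $|S|>\delta L$ contains more than $b|S|$ palettes. These events cover every violation of Hall's condition.

By (2) and $n\le bL$, the small events with a given $s$ contribute to (4) at most
$$\binom{n-1}{bs}\binom Ls\Big(\frac sLp_s\Big)^{bs+1}\mathrm e^{bs+1}
\le \mathrm e^{2bs+1}\binom{L-t}{s-t}p_s^{\,bs}
\le \mathrm e^{(2b+1)s+1}\Big(\frac sL\Big)^{bt(t-1)}\delta^{\,s-t}.$$
The last step uses $bs(t-1)-(s-t)\ge bt(t-1)+(s-t)$. By the choice of $\delta$, the sum over $s$ is $O(L^{-bt(t-1)})$.

For the large event, fix $\lambda'\in(\lambda,\theta_{t,b})$. Add independent uniform palettes to obtain a family $X'$ of size $\lfloor\lambda'bL\rfloor$. Suppose the large event occurs at $S$. Each added palette lies in $S$ with probability at least $\delta^t/2$. So, with conditional probability at least $1/2$, at least $\gamma L$ of them do, where $\gamma=(\lambda'-\lambda)b\delta^t/4$. In that case $\operatorname{def}(X')\ge\gamma L$.

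On the other hand, $\mathbb E\operatorname{def}(X')=o(L)$ by Proposition 1. The bounded differences inequality [8] gives $\Pr[\operatorname{def}(X')\ge\gamma L]\le\mathrm e^{-\Omega(L)}$. Thus the large event has probability at most $\mathrm e^{-\kappa L}$ for a constant $\kappa>0$. It depends on at most $bL$ nets. If $\sigma\le\kappa/(2b)$, it contributes at most $\mathrm e^{-\kappa L/2}$ to (4).

*Case 2: $(t,b)=(2,1)$.* For each set of nets on the edge, a bad event says that their palettes form a minimal non-assignable family. View palettes as edges of a multigraph on $[L]$. Such a family is connected, has $s$ vertices and $s+1$ edges for some $s\ge2$, and has minimum degree at least two. There are $O(s^3)$ such shapes with a marked, oriented edge.

Condition on the palette of net $i$, and let it be the marked edge. There are at most $(L-1)^{s-2}$ ways to place the other vertices. The expected number of ways in which other nets realize a given placement is at most $(n/\binom L2)^s\le(2\lambda/(L-1))^s$. So the left side of (4) is
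$$O(L^{-2})\sum_s s^3(2\lambda\mathrm e^{\sigma})^s.$$
Since $\lambda<1/2$, the series converges for small $\sigma$. This proves (4).

Now put $z_B=\Pr[B]\mathrm e^{\sigma|B|}$ for the bad events of all narrow edges. By (4), the events that depend on a given net have total weight $O(DL^{-ct(t-1)})$. This is at most $\sigma/2$ when $\eta$ is small. Since $1-z\ge\mathrm e^{-2z}$ on $[0,1/2]$,
$$z_B\prod_{B'\text{ sharing a net with }B}(1-z_{B'})\ \ge\ z_B\,\mathrm e^{-\sigma|B|}=\Pr[B].$$
This is the hypothesis of the constructive local lemma [9]. It states that repeatedly resampling the variables of an occurring bad event avoids all bad events after at most $\sum_Bz_B/(1-z_B)$ resamplings in expectation. Here that sum is at most $|\mathcal I|$. In each step, bipartite matching either assigns every edge or exhibits an occurring bad event. ∎

We turn to the converse. Let each layer have capacity $c$. For a vector $y\ge0$ indexed by palettes, let $X(y)$ contain each palette $P$ independently $\mathrm{Po}(y_P)$ times. The next lemma is a Poisson form of results in [6, 14]. We include the proof, which is the Hessian argument of Dughmi, Roughgarden and Yan [3], also used in [14].

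**Lemma 3** *Among vectors $y$ with a given sum, $\mathbb E\operatorname{def}(X(y))$ is minimized by the constant vector.*

**Proof.** The Hessian of $\Phi(y)=\mathbb E\operatorname{rk}(X(y))$ has entries
$$\mathbb E\big[\operatorname{rk}(X+P+P')-\operatorname{rk}(X+P)-\operatorname{rk}(X+P')+\operatorname{rk}(X)\big],$$
where $X=X(y)$, and the added palettes are two new elements even if $P=P'$. For fixed $X$, the bracket is $-1$ if these elements are parallel non-loops after contracting $X$, and is $0$ otherwise. This relation on palettes is symmetric and transitive. So the matrix of brackets consists of diagonal blocks filled with $-1$, and zeros elsewhere. Hence $\Phi$ is concave.

Permutations of the layers preserve $\Phi$ and act transitively on palettes. Averaging $y$ over them therefore does not decrease $\Phi$, and it preserves $\mathbb E|X(y)|$. ∎

**Theorem 4** *For every $\varepsilon>0$ there is $k$ such that, for all sufficiently large $L$, the instance $H(k^2,k,\lfloor Lc/k\rfloor)$ satisfies*
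$$OPT_L=|\mathcal I|\qquad\text{and}\qquad OPT_t\le(\theta_{t,c}+\varepsilon)\,|\mathcal I|.$$
*The comb of this instance does not depend on $L$.*

**Proof.** Write $\theta=\theta_{t,c}$. Let $\gamma>0$ be the limit in Proposition 1 for $b=c$ and $\lambda=\theta+\varepsilon/3$. Choose $k\ge2$ with $2c/\sqrt k<\gamma$, and put $m=\lfloor Lc/k\rfloor$. Since $km\le Lc$, all nets fit in the merged layer.

Suppose that a $t$-layer routing has $N\ge(\theta+\varepsilon)k^2m$ nets. Let $X_j$ be the family of palettes of its nets of type $j$. Then $|X_j|\le m$, and the union of any $k$ of these families is assignable, because they meet on a tooth. We turn this routing into a random family of small deficiency in three steps.

*Sampling types.* Keep each entire family $X_j$ independently with probability $1/k$. The number $R$ of kept families has mean $k$ and variance at most $k$. Their union has deficiency at most $m(R-k)^+$, so its expected deficiency is at most $m\sqrt k\le Lc/\sqrt k$.

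*Sampling nets.* Let $X_j'$ keep each member of $X_j$ independently with probability $1/k$. For any family $Y$ of palettes of other nets, submodularity gives (see [5])
$$\mathbb E\operatorname{rk}(Y\cup X_j')\ge\tfrac1k\operatorname{rk}(Y\cup X_j)+\big(1-\tfrac1k\big)\operatorname{rk}(Y).$$
Indeed, add the members of $X_j$ in order. A kept member raises the rank at least as much as it would if all earlier members were present.

Switch the types one at a time from all-or-nothing sampling to independent sampling. The expected size is unchanged, and the expected rank does not fall. So if $W$ keeps each routed net independently with probability $1/k$, then $\mathbb E\operatorname{def}(W)\le Lc/\sqrt k$.

*Poisson sampling.* Take each routed net $\mathrm{Po}(1/k)$ times. The first copies can be coupled to form a subfamily of $W$. The expected number of further copies is at most $N/(2k^2)\le Lc/(2k)$. The resulting family is some $X(y)$ with $\sum_Py_P=N/k$, and
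$$\mathbb E\operatorname{def}(X(y))\le 2Lc/\sqrt k .$$

By Lemma 3, the same bound holds for $\mathrm{Po}(N/k)$ independent uniform palettes. For large $L$ we have $N/k\ge(\theta+2\varepsilon/3)cL$. So, with probability tending to one, there are at least $(\theta+\varepsilon/3)cL$ of these palettes. By Proposition 1 their expected deficiency is at least $(\gamma-o(1))L$. This contradicts the choice of $k$. ∎

In particular, the constant in Theorem 3 cannot be raised. A fraction slightly above $\theta_{t,c}+\varepsilon$ of each type loads every tooth to that same fraction, and these nets cannot all be routed.

## 5 The Approximation Guarantees

By [12, Theorem 1], one can find in polynomial time a solution of (1) with polynomial support and value at least $(1-\varepsilon)LP/r$. Here $r$ is the ratio of any polynomial-time minimum Steiner tree approximation. We round this solution.

**Theorem 5** *Let $\varepsilon\in(0,\theta_{2,1})$, and let $x$ be a feasible solution of (1) of value $v$, given by its support. A $t$-layer routing can be found in expected polynomial time whose expected size is at least*

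*(a) $v/(330\,\Gamma)$, for arbitrary capacities $c_{e,l}\ge c$;*

*(b) $(\theta_{t,c}-\varepsilon)v$, if $t\ge2$ and $c$ are fixed, the layers are identical, and $D\le\eta L^{ct(t-1)}$ for a suitable $\eta=\eta(t,c,\varepsilon)>0$.*

*For identical layers and $v\ge(1-\varepsilon)LP/r$, these are approximation guarantees for $OPT_t$, since $OPT_t\le LP$.*

**Proof.** Part (a) is Theorem 1. For (b), we may assume $\varepsilon<\theta_{t,c}$. Let each net $i$ independently draw $T$ with probability $(\theta_{t,c}-2\varepsilon/3)\sum_lx_i(T,l)$. Discard a net if its tree has a narrow edge $e$ that lies in more than $(\theta_{t,c}-\varepsilon/3)Lc_e$ drawn trees. Given the draw of a net, the Chernoff bound shows that it is discarded with probability at most $D\mathrm e^{-\Omega(L)}$. This is at most $\varepsilon/3$ for small $\eta$. Theorem 3 routes all remaining nets. ∎

We can now answer the second question of Section 1.

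**Corollary 2** *Fix $t\ge2$ and $c$, and let $D,L\to\infty$. Then*
$$\rho_t(D,L,c)\longrightarrow\begin{cases}\theta_{t,c}&\text{if }D/L^{ct(t-1)}\to0,\\ 0&\text{if }D/L^{ct(t-1)}\to\infty.\end{cases}$$
*The same limits hold if $LP$ is replaced by $OPT_L$ in the definition of $\rho_t$.*

**Proof.** For the first limit, combine Theorem 5(b), applied to an optimal $x$, with Theorem 4. For the second, use Theorem 2 and $\Gamma\ge D^{1/(tc)}/L^{t-1}$. ∎

For fixed $L$, no other polynomial-time method improves the exponent in Theorem 5(a). The reduction adapts that of Chekuri and Khanna [2].

**Proposition 2** *Fix $c$, $t\le L$ and $0<\varepsilon<1/(tc)$. It is NP-hard to approximate $OPT_t$ within a factor $D^{1/(tc)-\varepsilon}$, even on combs with identical layers.*

**Proof.** Let $F$ be a graph with $n$ vertices and independence number $a$. Create a net for each vertex, and a tooth for each clique of size $tc+1$. The tooth is used by the nets of that clique. Then $D\le n^{tc}$.

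An independent set can be routed on one layer, so $OPT_t\ge a$. Routed nets with a common palette contain no clique of size $tc+1$. By the Erdős–Szekeres bound on Ramsey numbers, there are at most $\binom{a+tc}{tc}\le(a+1)^{tc}$ of them. Hence $OPT_t\le\binom Lt(a+1)^{tc}$.

For every $\delta>0$ it is NP-hard to distinguish $a\ge n^{1-\delta}$ from $a\le n^\delta$ [16]. The values of $OPT_t$ in these cases differ by a factor $\Omega(n^{1-\delta(tc+1)})$. For small $\delta$ and large $n$, this exceeds $D^{1/(tc)-\varepsilon}$. ∎

## 6 Concluding Remarks

We have determined how much of the LP equivalence in [12] survives in integer routings with $t$ identical layers per net. With unit capacities, one layer per net retains a worst-case fraction $\Theta(1/D)$. Two layers retain a fraction tending to exactly one half, provided that $D\to\infty$ and $D=o(L^2)$.

Our model limits the number of layers of a net, but neither their adjacency nor the number of vias. Both freedoms are needed in the worst case.

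- Suppose that palettes must consist of $t<L$ consecutive layers. There are at most $L$ such palettes, so the instance of Theorem 2 with $s=t$ admits at most $tcL$ nets. The gap is then $\Omega(D^{1/(tc)}/t)$, however large $L$ is.
- Suppose that $L\ge2$ and that each net may change layers at no more than $\nu$ vertices. Take the instance of Theorem 2 with $s=t=1$ and parameter $\lfloor D/(2\nu+1)\rfloor$. Join $2\nu+1$ copies of its comb along one spine, and give each net its pins in every copy. In some copy, at least half of the routed nets stay on one layer, so at most $2Lc$ nets are routed. The gap is then $\Omega((D/(\nu+1))^{1/c})$.

We leave two questions open. One is the exact constant for non-identical layers, where we have only Theorem 5(a). The other is whether a polynomial-time algorithm can beat $\theta_{t,c}$ relative to $OPT_t$ in the range of Theorem 5(b).
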